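# A Short Proof of the Borkar-Meyn Theorem with Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ODE method describes the limit of a stochastic approximation algorithm once its iterates are known to be bounded almost surely. Liu, Chen, and Zhang (2025) proved this boundedness for Markovian noise, under assumptions weak enough to cover off-policy reinforcement learning with eligibility traces. We give a short proof of their theorem with the same assumptions and conclusion. We rescale the iterates at a first passage time and compare them with one solution of the ODE at infinity, using one discrete Gronwall inequality. No a priori estimate on the iterates, equicontinuity, or interchange of limits is needed. We also show that the drift condition in their theorem implies their law of large numbers condition, so the two cases of the theorem reduce to one.

## 1. Introduction

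Stochastic gradient descent, temporal difference learning, and many other learning rules are instances of stochastic approximation (Benveniste et al., 1990; Kushner and Yin, 2003). They start from some $x_0\in\mathbb R^d$ and iterate

$$x_{n+1}=x_n+\alpha(n)H(x_n,Y_{n+1}),\qquad n=0,1,\dots, \tag{1}$$

where the learning rates $\alpha(n)$ are deterministic, $\{Y_n\}_{n\ge1}$ is a Markov chain on a general space $\mathcal Y$, and $H:\mathbb R^d\times\mathcal Y\to\mathbb R^d$ is measurable.

Let $h(x)$ be the stationary mean of $H(x,\cdot)$. The ODE method relates (1) to

$$\dot x(t)=h(x(t)), \tag{2}$$

provided that the iterates are *stable*, i.e., $\sup_n\|x_n\|<\infty$ almost surely. For martingale difference noise, Borkar and Meyn (2000) derive stability from the global asymptotic stability of the ODE driven by $h_\infty(x)=\lim_{c\to\infty}h(cx)/c$. Liu et al. (2025) obtain the same criterion for Markovian noise that need only obey a law of large numbers. *This paper gives a short and elementary proof of their theorem at full strength.*

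Liu et al. (2025) cut time into blocks and rescale each block by the size of its first iterate. They bound the rescaled iterates, prove that three families of functions are equicontinuous, and pass through nested subsequences with an extended Arzela-Ascoli theorem. The Moore-Osgood theorem then separates the limit in the scale from the limit in time. The argument takes about thirty lemmas. Three choices remove most of this work.

First, we rescale at the *end* of a window. If the iterates are unbounded, we stop when their norm first reaches $k$, divide by the norm at that moment, and look back for a fixed time. The rescaled path starts in the unit ball and ends on the unit sphere. There is no block decomposition, and so there are no gaps between blocks to control.

Second, we average the noise along the *ODE solution* instead of along the iterates. That solution is a single continuous curve, known in advance. The iterates appear only in a Lipschitz term, which the Gronwall inequality absorbs. We therefore never need to prove that they are equicontinuous.

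Third, the scaling assumption of the theorem turns out to imply that $H(cx,\cdot)/c$ is a linear combination of $H(x,\cdot)$ and $H(0,\cdot)$ with bounded coefficients. Averaging is then automatically uniform in $c$, and no double limit arises.

The first two choices have classical precedents, which we credit in Section 3.

## 2. Main Results

The assumptions below are those of Liu et al. (2025), with their numbering.

**Assumption 1.** The chain $\{Y_n\}$ admits exactly one invariant probability measure $d_{\mathcal Y}$.

We write $P$ for the transition kernel and $\bar g\doteq\mathbb E_{y\sim d_{\mathcal Y}}[g(y)]$.

**Assumption 2.** The sequence $\alpha(n)$ is positive and decreases to $0$, with $\sum_n\alpha(n)=\infty$ and
$$\frac{\alpha(n)-\alpha(n+1)}{\alpha(n)}=\mathcal O(\alpha(n)).$$

For $c\in[1,\infty)$, let $H_c(x,y)\doteq H(cx,y)/c$.

**Assumption 3.** There are measurable functions $H_\infty$, $b$, $L_b$, with $\bar L_b<\infty$, and a scalar function $\kappa$ with $\lim_{c\to\infty}\kappa(c)=0$, such that for all $c,x,x',y$,

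$$H_c(x,y)-H_\infty(x,y)=\kappa(c)\,b(x,y), \tag{3}$$

$$\|b(x,y)-b(x',y)\|\le L_b(y)\|x-x'\|. \tag{4}$$

**Assumption 4.** There is a measurable function $L$, with $\bar L<\infty$, such that $H(\cdot,y)$ and $H_\infty(\cdot,y)$ are $L(y)$-Lipschitz for every $y$. For every $x$, the functions $H(x,\cdot)$ and $H_\infty(x,\cdot)$ have finite means under $d_{\mathcal Y}$, denoted by $h(x)$ and $h_\infty(x)$.

**Assumption 5.** The functions $h_c(x)\doteq h(cx)/c$ tend to $h_\infty$ uniformly on compact sets as $c\to\infty$, and the origin is globally asymptotically stable for
$$\dot x(t)=h_\infty(x(t)). \tag{ODE@∞}$$

The noise is required to satisfy one of the next two assumptions.

**Assumption 6.** If $g$ is $L$, $L_b$, or $H(x,\cdot)$ for some $x$, then from every initial state,

$$\lim_{n\to\infty}\alpha(n)\sum_{i=1}^n\big(g(Y_i)-\bar g\big)=0\quad\text{a.s.} \tag{5}$$

**Assumption 6′.** We have $\sum_n\alpha(n)^2<\infty$, and the chain is $\psi$-irreducible. There are a function $v:\mathcal Y\to[1,\infty]$, a small set $C$, and constants $\delta>0$, $\tau<\infty$ with
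$$Pv\le(1-\delta)v+\tau\mathbb I_C. \tag{V4}$$
The functions $\|H(0,\cdot)\|^2$, $L^2$, and $L_b^2$ are bounded by constant multiples of $v$.

**Remark 1.** As usual with (V4), the chain is understood to start where $v$ is finite. Elsewhere (V4) carries no information, and stability can fail. For example, on $\{0,1,2,\dots\}$ let $0$ be absorbing, and let $j\ge1$ move to $0$ with probability $2^{-j}$ and to $j+1$ otherwise. Take $v(0)=1$ and $H(x,0)=-x$, and for $j\ge1$ take $v(j)=\infty$ and $H(x,j)=x$. From $Y_1=1$ and $x_0\ne0$, the iterates diverge with positive probability.

We prove the following two results, which are Theorem 7 and Corollary 8 of Liu et al. (2025).

**Theorem 2.** *Under Assumptions 1–5 and either Assumption 6 or Assumption 6′, the iterates (1) satisfy*
$$\sup_n\|x_n\|<\infty\quad\text{a.s.}$$

**Corollary 3.** *Under the same assumptions, there is almost surely a bounded invariant set $X$ of the ODE (2), depending on the sample path, such that $\operatorname{dist}(x_n,X)\to0$.*

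Invariance means that the solution through any point of $X$ stays in $X$ for all $t\in\mathbb R$. Section 4 proves the theorem, and Appendix B.2 deduces the corollary.

## 3. Related Work

**Markovian noise.** The closest work is Liu et al. (2025), and theirs is the only earlier proof of Theorem 2 in this generality that we know of. Saha et al. (2026) adapt that proof to a modified recursion, and Mahadevan et al. (2026) extend the theory to two timescales. Borkar et al. (2021) prove stability through Poisson's equation under (V4), with $L^8$ rather than $L^2$ dominated by $v$. Their result does not cover Assumption 6.

**Martingale difference noise.** Rescaling the iterates and comparing them with (ODE@∞) is the idea of Borkar and Meyn (2000). Vidyasagar (2022) gives a short alternative based on supermartingales and Lyapunov functions with bounded Hessians. It requires conditionally centered noise with a conditional variance bound, neither of which is available under Assumption 6.

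**Averaging.** Lemma 5 is the passage from a law of large numbers to a vanishing asymptotic rate of change (Kushner and Yin, 2003), which Liu et al. (2025) also use. We reprove it by the usual summation by parts. Evaluating the noise along the averaged solution and then applying the Gronwall inequality is a classical proof of the averaging principle for ODEs; see Freidlin and Wentzell (2012, Chapter 7). Lemma 7 is a discrete version in which the scale may diverge. Lemma 4 combines the standard Poisson decomposition (Benveniste et al., 1990; Borkar et al., 2021) with Kronecker's lemma.

**Running maxima.** Measuring iterates against a running maximum appears in Tsitsiklis (1994) and Mahadevan et al. (2026). Liu et al. (2025) select record values among their block endpoints. What we add is the identity in Lemma 6 and the combination of first passage times with averaging along the limit solution, which makes compactness in function space unnecessary.

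## 4. Proof of Theorem 2

Section 4.1 reduces the problem to one sample path. Section 4.2 computes the scaled functions $H_c$. Section 4.3 compares the scaled iterates with the ODE, and Section 4.4 shows that unbounded iterates lead to a contradiction.

### 4.1 Averaging over Time Windows

We begin by merging the two noise assumptions.

**Lemma 4.** *Under Assumptions 1, 2, 4, and 6′, the limit (5) holds for all the functions listed in Assumption 6, from every initial state at which $v$ is finite.*

The proof is in Appendix B.1. In both cases of the theorem, therefore, almost every sample path satisfies (5) simultaneously for the countably many functions
$$L\qquad\text{and}\qquad H(q,\cdot),\quad q\in\mathbb Q^d. \tag{6}$$
Fix such a path. The rest of the proof is deterministic.

Let $t(n)\doteq\sum_{i=0}^{n-1}\alpha(i)$, and for $s\ge0$ let $N(s)\doteq\max\{n:t(n)\le s\}$. By Assumption 2,
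$$N(s)\to\infty\quad\text{and}\quad s-t(N(s))\to0\qquad\text{as }s\to\infty. \tag{7}$$

**Lemma 5.** *For each $g$ in (6) and each $T>0$, the quantity*
$$\Delta_g(m,T)\doteq\sup\left\{\Big\|\sum_{i=l}^{n-1}\alpha(i)\big(g(Y_{i+1})-\bar g\big)\Big\|\ :\ m\le l\le n,\ \ t(n)-t(l)\le T\right\}$$
*tends to $0$ as $m\to\infty$.*

*Proof.* Assumption 2 gives $\alpha(i+1)/\alpha(i)\to1$, and hence a constant $K$ with
$$0\le\alpha(i)-\alpha(i+1)\le K\alpha(i)\alpha(i+1)\quad\text{for all }i.$$
With $S_n\doteq\sum_{i=1}^n(g(Y_i)-\bar g)$, summation by parts gives
$$\sum_{i=l}^{n-1}\alpha(i)(S_{i+1}-S_i)=\alpha(n)S_n-\alpha(l)S_l+\sum_{i=l}^{n-1}\big(\alpha(i)-\alpha(i+1)\big)S_{i+1}.$$
Thus $\Delta_g(m,T)\le(2+KT)\sup_{j\ge m}\|\alpha(j)S_j\|$, which tends to $0$ by (5). ∎

### 4.2 Structure of the Scaled Functions

The next lemma expresses every $H_c$ through the functions that we know how to average. We use the convention $1/\infty=0$.

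**Lemma 6.** *For all $c\in[1,\infty]$ and all $x,y$,*
$$H_c(x,y)=H(x,y)-\Big(1-\frac1c\Big)H(0,y),\qquad h_c(x)=h(x)-\Big(1-\frac1c\Big)h(0).$$

*Proof.* By (3), $H_\infty(x,y)=\lim_{c\to\infty}H(cx,y)/c$. Hence $H_\infty(0,y)=0$ and $H_\infty(\lambda x,y)=\lambda H_\infty(x,y)$ for $\lambda>0$. Evaluating (3) at $x/c$ and multiplying by $c$ now gives, for every finite $c\ge1$,
$$H(x,y)-H_\infty(x,y)=c\,\kappa(c)\,b(x/c,y).$$
Subtract the same identity at $x=0$ and use (4):
$$\|H(x,y)-H(0,y)-H_\infty(x,y)\|\le|\kappa(c)|\,L_b(y)\,\|x\|.$$
Letting $c\to\infty$ shows that $H_\infty(x,y)=H(x,y)-H(0,y)$. By homogeneity, $H_c(x,y)=H_\infty(x,y)+H(0,y)/c$, which is the first formula. Taking means gives the second. ∎

### 4.3 Diminishing Tracking Error

By Assumption 4, for every $c\in[1,\infty]$ the function $H_c(\cdot,y)$ is $L(y)$-Lipschitz and $h_c$ is $\bar L$-Lipschitz. The problem $\dot z=h_c(z)$, $z(0)=u$, therefore has a unique solution $\phi_c(s,u)$, defined for all $s\in\mathbb R$ and continuous in $(s,u)$.

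**Lemma 7.** *Let $T>0$. Suppose that integers $m_k\le n_k$ and scales $c_k\in[1,\infty)$ satisfy*
$$m_k\to\infty,\qquad t(n_k)-t(m_k)\to T,\qquad c_k\to c\in[1,\infty],\qquad x_{m_k}/c_k\to u.$$
*Then $x_{n_k}/c_k\to\phi_c(T,u)$.*

*Proof.* Let $z(s)\doteq\phi_c(s,u)$ and $T'\doteq T+1$. Discard the finitely many $k$ with $t(n_k)-t(m_k)>T'$. For $m_k\le i\le n_k$, suppressing the dependence on $k$, put
$$s_i\doteq t(i)-t(m_k),\qquad z_i\doteq z(s_i),\qquad e_i\doteq x_i/c_k-z_i,\qquad F_i\doteq H_{c_k}(\cdot,Y_{i+1}).$$
Divide (1) by $c_k$, sum, and subtract the integral equation for $z$. For $m_k\le n\le n_k$ this gives
$$e_n=e_{m_k}+\sum_{i=m_k}^{n-1}\alpha(i)\big[F_i(z_i+e_i)-F_i(z_i)\big]+R_n,$$
where
$$R_n\doteq\sum_{i=m_k}^{n-1}\alpha(i)F_i(z_i)-\int_0^{s_n}h_c(z(s))\,ds.$$
The term in brackets has norm at most $L(Y_{i+1})\|e_i\|$. Set
$$\rho_k\doteq\max_{m_k\le n\le n_k}\|R_n\|,\qquad \Lambda_k\doteq\sum_{i=m_k}^{n_k-1}\alpha(i)L(Y_{i+1}).$$
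The discrete Gronwall inequality (Theorem A.1) yields
$$\|e_{n_k}\|\le\big(\|e_{m_k}\|+\rho_k\big)\exp(\Lambda_k).$$
We have $e_{m_k}\to0$ and $z_{n_k}\to z(T)$, and Lemma 5 gives $\limsup_k\Lambda_k\le\bar LT'$. It remains to prove $\rho_k\to0$, a statement that no longer involves the iterates.

Fix $\epsilon>0$. Since $z$ is uniformly continuous on $[0,T']$, we can partition $[0,T']$ into intervals $I_1,\dots,I_J$ and choose $p_1,\dots,p_J\in\mathbb Q^d$ with $\|z(s)-p_j\|\le\epsilon$ on $I_j$. These choices do not depend on $k$. Put $q_i\doteq p_j$ when $s_i\in I_j$. Since $s_{i+1}-s_i=\alpha(i)$,
$$
\begin{aligned}
R_n={}&\sum_{i=m_k}^{n-1}\alpha(i)\big[F_i(z_i)-F_i(q_i)\big]
+\sum_{i=m_k}^{n-1}\int_{s_i}^{s_{i+1}}\big[h_c(q_i)-h_c(z(s))\big]\,ds\\
&+\sum_{i=m_k}^{n-1}\alpha(i)\big[F_i(q_i)-h_c(q_i)\big].
\end{aligned}
$$
We bound the three sums uniformly in $n\in[m_k,n_k]$.

The first has norm at most $\epsilon\Lambda_k$.

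For the second, $s_{i+1}-s_i\le\alpha(m_k)\to0$. Hence, for large $k$, we have $\|q_i-z(s)\|\le2\epsilon$ on every $[s_i,s_{i+1}]$, and the sum has norm at most $2\epsilon\bar LT'$.

The third splits into at most $J$ runs of consecutive indices, on each of which $q_i$ equals a fixed $p_j$. By Lemma 6,
$$
\begin{aligned}
F_i(p_j)-h_c(p_j)={}&\big[H(p_j,Y_{i+1})-h(p_j)\big]-\Big(1-\frac1{c_k}\Big)\big[H(0,Y_{i+1})-h(0)\big]\\
&+\Big(\frac1{c_k}-\frac1c\Big)h(0).
\end{aligned}
$$
The sum over such a run therefore has norm at most
$$\Delta_{H(p_j,\cdot)}(m_k,T')+\Delta_{H(0,\cdot)}(m_k,T')+T'\Big|\frac1{c_k}-\frac1c\Big|\,\|h(0)\|, \tag{8}$$
which tends to $0$ by Lemma 5.

Altogether, $\limsup_k\rho_k\le3\epsilon\bar LT'$. Since $\epsilon$ was arbitrary, $\rho_k\to0$. ∎

### 4.4 Contradiction at First Passage Times

There is a $T>0$ such that
$$\|\phi_\infty(T,u)\|\le\tfrac12\qquad\text{whenever }\|u\|\le1. \tag{9}$$
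Indeed, Lyapunov stability in Assumption 5 gives an open ball $U$ around $0$ such that solutions starting in $U$ keep norm at most $1/2$ forever. By global attraction, the open sets $\{u:\phi_\infty(s,u)\in U\}$, $s>0$, cover the closed unit ball. Take $T$ to be the largest $s$ in a finite subcover.

Suppose that $\sup_n\|x_n\|=\infty$. For integers $k\ge1$, define
$$n_k\doteq\min\{n:\|x_n\|\ge k\},\qquad c_k\doteq\|x_{n_k}\|.$$
Then $n_k\to\infty$, $c_k\to\infty$, and $\|x_n\|\le c_k$ for all $n\le n_k$.

For large $k$, let $m_k\doteq N(t(n_k)-T)\le n_k$. By (7), $m_k\to\infty$ and $t(n_k)-t(m_k)\to T$. The points $x_{m_k}/c_k$ lie in the closed unit ball, so along a subsequence they converge to some $u$ with $\|u\|\le1$. Along that subsequence, Lemma 7 and (9) give
$$1=\lim_k\frac{\|x_{n_k}\|}{c_k}=\|\phi_\infty(T,u)\|\le\frac12.$$
This contradiction proves Theorem 2. ∎

**Remark 8.** Lemma 6 shows that the equality (3) is restrictive, but the method does not depend on it. Suppose that Assumption 3 is replaced by
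$$\|H_c(x,y)-H_\infty(x,y)\|\le\kappa(c)B(x,y),$$
with $\kappa(c)\to0$ and $B(x,\cdot)$ integrable. Suppose also that (5) holds for $L$, $H(x,\cdot)$, $H_\infty(x,\cdot)$, and $B(x,\cdot)$. Add the last two families, at rational $x$, to (6). Then only the bound (8) changes. When $c_k\to\infty$, it becomes
$$\Delta_{H_\infty(p_j,\cdot)}(m_k,T')+\kappa(c_k)\Big(T'\,\overline{B(p_j,\cdot)}+\Delta_{B(p_j,\cdot)}(m_k,T')\Big),$$
which again tends to $0$. So stability holds in this setting too.

## 5. Applications in Reinforcement Learning

Policy evaluation with linear function approximation leads to updates of the form $H(x,y)=A(y)x+b(y)$. Let Assumptions 1 and 2 hold. Suppose that $A$, $b$, and $\|A\|$ are integrable and satisfy (5), and that $\bar A$ is Hurwitz. Then Assumptions 3–6 hold with
$$H_\infty(x,y)=A(y)x,\qquad\kappa(c)=1/c,\qquad L_b=0,\qquad L(y)=\|A(y)\|.$$
The only nonempty bounded invariant set of $\dot x=\bar Ax+\bar b$ is its equilibrium, so Corollary 3 gives $x_n\to-\bar A^{-1}\bar b$ almost surely.

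Liu et al. (2025, Section 5) obtain their convergence theorems for GTD($\lambda$) and ETD($\lambda$) by this route, using the laws of large numbers of Yu (2012, 2015). Corollary 3 is the only stochastic approximation result they need, so the present proof shortens the derivation of those theorems as well.

## 6. Conclusion

The Borkar-Meyn theorem with Markovian noise follows from a summation by parts, an identity for the scaled updates, and one Gronwall comparison at a first passage time. The same comparison gives convergence. The Markov property serves only to obtain (5), so the argument applies to any noise sequence for which the countably many limits in Section 4.1 hold.

## Appendix A. Mathematical Background

**Theorem A.1 (Discrete Gronwall inequality).** *Let $a_i,\beta_i,D\ge0$ satisfy $a_n\le D+\sum_{i=m}^{n-1}\beta_ia_i$ for $m\le n\le M$. Then $a_M\le D\exp\big(\sum_{i=m}^{M-1}\beta_i\big)$.*

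Indeed, the right side of the hypothesis equals $D$ at $n=m$ and grows by a factor of at most $1+\beta_n$ from $n$ to $n+1$.

The next result is used only under Assumption 6′. It does not require aperiodicity.

**Theorem A.2 (Poisson's equation).** (Glynn and Meyn, 1996, Theorem 2.3; see also Meyn and Tweedie, 2009, Chapter 14 and Theorem 17.4.2.) *Let $P$ be a $\psi$-irreducible kernel with*
$$PV\le V-f+\beta\,\mathbb I_C,$$
*where $V\ge0$ is everywhere finite, $f\ge1$, $\beta<\infty$, and $C$ is small. Then $P$ has an invariant probability measure $\pi$ with $\pi(f)<\infty$. Moreover, there is a constant $R$ such that for every measurable $g$ with $|g|\le f$, the equation $\hat g-P\hat g=g-\pi(g)$ has a solution with $|\hat g|\le R(V+1)$.*

## Appendix B. Technical Proofs

### B.1 Proof of Lemma 4

We may assume $\delta<1$ and $\tau\ge0$. By (V4), the set $\{v<\infty\}$ is absorbing. We restrict the chain to this set, where it remains $\psi$-irreducible and satisfies (V4) with the small set $C\cap\{v<\infty\}$.

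Let $w\doteq\sqrt v$. Jensen's inequality gives
$$Pw\le\sqrt{(1-\delta)v+\tau\mathbb I_C}\le(1-\delta/2)\,w+\sqrt\tau\,\mathbb I_C.$$
So Theorem A.2 applies with $V=2w/\delta$ and $f=w$. Its measure $\pi$ is also invariant for the unrestricted chain, and hence equals $d_{\mathcal Y}$ by Assumption 1.

Let $g$ be $L$, $L_b$, or a coordinate of $H(x,\cdot)$. Since $\|H(x,y)\|\le\|H(0,y)\|+L(y)\|x\|$, Assumption 6′ bounds $|g|$ by a multiple of $w$. Hence $g-\bar g=\hat g-P\hat g$ for some $\hat g$ whose square is bounded by a multiple of $v$. Iterating (V4) from the fixed initial state gives $\mathbb E[v(Y_n)]\le v(Y_1)+\tau/\delta$, so
$$\sup_n\mathbb E[\hat g(Y_n)^2]<\infty. \tag{10}$$

With the martingale differences $D_i\doteq\hat g(Y_{i+1})-P\hat g(Y_i)$, we have
$$\sum_{i=1}^n\big(g(Y_i)-\bar g\big)=\hat g(Y_1)-\hat g(Y_{n+1})+\sum_{i=1}^nD_i. \tag{11}$$
By (10) and $\sum_n\alpha(n)^2<\infty$, the series $\sum_n\alpha(n)^2\hat g(Y_{n+1})^2$ has finite mean. Thus $\alpha(n)\hat g(Y_{n+1})\to0$ almost surely.

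Likewise, $\mathbb E[D_i^2]\le\mathbb E[\hat g(Y_{i+1})^2]$, so the martingale $\sum_{i\le n}\alpha(i)D_i$ is bounded in $L^2$ and converges almost surely. Since $1/\alpha(n)$ increases to infinity, Kronecker's lemma gives $\alpha(n)\sum_{i\le n}D_i\to0$ almost surely. Multiplying (11) by $\alpha(n)$ proves (5). ∎

### B.2 Proof of Corollary 3

Work on the sample path fixed in Section 4.1, and let $X$ be the set of limit points of $\{x_n\}$. The sequence is bounded, so $X$ is nonempty and compact, and $\operatorname{dist}(x_n,X)\to0$.

To prove invariance, fix $x\in X$ and $T>0$, and choose $j_k\to\infty$ with $x_{j_k}\to x$. We apply Lemma 7 twice with $c_k=c=1$, noting that $\phi_1$ is the flow of (2).

For forward time, take $m_k=j_k$ and $n_k=N(t(j_k)+T)$. Then $x_{n_k}\to\phi_1(T,x)$, so $\phi_1(T,x)\in X$.

For backward time, take $n_k=j_k$ and $m_k=N(t(j_k)-T)$. Along a subsequence, $x_{m_k}\to u$ for some $u\in X$. Then $x=\phi_1(T,u)$, so $\phi_1(-T,x)=u\in X$. ∎
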